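\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[sort]{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}
\crefname{assumption}{Assumption}{Assumptions}
\Crefname{assumption}{Assumption}{Assumptions}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\prns}[1]{\left(#1\right)}
\newcommand{\braces}[1]{\left\{#1\right\}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\bx}{\mathbf{X}}
\newcommand{\bh}{\mathbf{H}}
\newcommand{\bn}{\mathbf{N}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bp}{\boldsymbol{\psi}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
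\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{DTR Bandit Revisited:\\ A Short Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the dynamic treatment regime (DTR) bandit, a learner treats a stream of individuals in two stages and must find the best adaptive treatment plan as it goes. Hu and Kallus showed that, for linear $Q$-functions, a forced-sampling algorithm has logarithmic regret under a sharp margin, and they gave rates for every margin exponent. We give a short proof of their theorem. One scalar statistic bounds the error of every estimator the algorithm uses, and one exponential moment of that statistic controls both exploration and exploitation. No peeling is needed, and the only result we quote is the matrix Chernoff inequality. Our bound is smaller than the original and has no logarithmic factors in the dimension. We also show that the explicit exploration threshold in the original statement lacks one term, without which the explicit bound is false.
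\end{abstract}

\section{Introduction}

A dynamic treatment regime \citep[DTR;][]{murphy2003} chooses a first treatment from an individual's baseline features and a second treatment after seeing the response to the first. \citet{hk} study how to learn such a regime online. Their algorithm, \textsc{DTRBandit}, fits linear $Q$-functions twice: once on a sparse schedule of forced rounds, and once on all rounds. Their Theorem~1 shows that its regret after $T$ rounds is $O(T^{(1-\alpha)/2})$ if the margin exponent $\alpha$ is less than one, and $O(\log T)$ otherwise.

The original proof uses six propositions and five lemmas. It derives four tail bounds, one for each fit at each stage. It identifies independent samples among the adaptively collected data. Finally, it converts tails into regret by peeling the contexts into strips around the decision boundary and estimating the resulting series.

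In this paper, we prove the theorem from two short propositions. The two fits are the same procedure applied to two \emph{deterministic} sets of rounds. To any such set $\cS$ we attach a scalar noise statistic $Z(\cS)$, which satisfies
\[
\E\exp\prns{|\cS|\,Z(\cS)^2/4}\le 6
\]
however the arms were chosen. If the design matrices on $\cS$ are well conditioned, a multiple of $Z(\cS)$ bounds the estimation error at both stages. This replaces the four tail bounds. The statistic for the past rounds is independent of the next individual, so the margin condition can be applied once, at a random radius. This replaces the peeling. Lastly, we compare the design matrices path by path with sums that do not depend on the algorithm, so the law of the selected samples is never needed.

We recover all three rates of \citet{hk} under their assumptions, together with their explicit finite-time bound. For the latter, one term must be added to their threshold on the exploration parameter. We give a counterexample to the statement without it.

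\subsection{Related Literature}

\paragraph{Dynamic Treatment Regimes.}
The model, the algorithm, the regret decomposition and the theorem are due to \citet{hk}. We know of no proof of the theorem besides theirs. Our references to numbered results are to the version of their paper formulated with linear $Q$-functions.

\paragraph{Contextual Bandits.}
The two-estimator method originates with \citet{gz}, and the doubling schedule follows \citet{bb}; see \citet{bbk} for general margin exponents. From these works we keep the central idea that an accurate forced estimator yields linearly many informative samples. Counting only the samples from recent epochs, and using the matrix Chernoff inequality on them, follows \citet{hk}. Later one-stage analyses concern other algorithms. \citet{lho} use an induction on a high-probability event, and \citet{zw} apply the margin condition at a deterministic confidence radius. For $\alpha=1$, both give expected regret $O(\log^2T)$. \citet{sz} obtain $O(d\log T)$ regret by relating regret to the second moment of the estimation error, under additional conditions on the contexts. Our use of a moment is in the same spirit.

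\paragraph{Fast Rates under a Margin Condition.}
That a uniform error $\kappa$ costs $O(\kappa^{1+\alpha})$ is the comparison inequality of \citet{at}. \citet{hku} give both this form and a peeling form for offline reinforcement learning. The Gaussian integral behind our exponential moment is also standard \citep[Chapter~2]{wainwright}. Our contribution is to arrange the analysis around one statistic, so that these tools suffice.

\subsection{Organization}
\Cref{sec:problem,sec:alg} recall the problem and the algorithm, \cref{sec:theory} states the results, and \cref{sec:conclusion} concludes. \Cref{app:main} contains the whole proof of the regret bound. \Cref{app:rest} compares constants with the original statement and gives the counterexample.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\wedge$ for minimum, $\vee$ for maximum, and $\ind$ for an indicator. For a vector $v$, $\norm{v}$ is the Euclidean norm, $\norm{v}_\infty$ is the maximum norm, and $v^{\otimes2}=vv^\intercal$. For symmetric matrices, $\lambda_{\min}$ is the least eigenvalue, and $A\succeq B$ means that $A-B$ is positive semidefinite. Throughout, $a\in[2]$ is an arm and $m\in[2]$ is a stage.

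\section{The DTR Bandit Problem}\label{sec:problem}

\subsection{Problem Setup}
Round $t$ comes with a baseline context $\bx_{t,1}$, potential second contexts $\bx_{t,2}(a_1)$, and potential rewards $Y_t(a_1,a_2)$, for $a_1,a_2\in[2]$. These collections are i.i.d.\ across rounds, and $\cF_t$ is the $\sigma$-algebra generated by the first $t$ of them. Put $\bh_{t,1}=\bx_{t,1}$ and $\bh_{t,2}(a_1)=(\bx_{t,1},a_1,\bx_{t,2}(a_1))$. The learner sees $\bh_{t,1}$ and pulls $A_{t,1}$. It then sees $\bh_{t,2}=\bh_{t,2}(A_{t,1})$, pulls $A_{t,2}$, and receives $Y_t=Y_t(A_{t,1},A_{t,2})$.

\subsection{$Q$-Functions and Regret}
The $Q$-functions, the values $V_m(\mathbf h)=\max_aQ_m(\mathbf h,a)$, and the residuals are defined by
\begin{align*}
Y_t(a_1,a_2)&=Q_2(\bh_{t,2}(a_1),a_2)+\eta_{t,2}^{(a_1,a_2)},&\E[\eta_{t,2}^{(a_1,a_2)}\mid\bh_{t,2}(a_1)]&=0,\\
V_2(\bh_{t,2}(a_1))&=Q_1(\bh_{t,1},a_1)+\eta_{t,1}^{(a_1)},&\E[\eta_{t,1}^{(a_1)}\mid\bh_{t,1}]&=0.
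\end{align*}
Let $\eta_{t,m}$ be the residual at the arms pulled, and let $\ell_{t,m}=V_m(\bh_{t,m})-Q_m(\bh_{t,m},A_{t,m})$ be the loss at stage $m$. By these definitions,
\[
Y_t=V_1(\bh_{t,1})-\ell_{t,1}-\ell_{t,2}+\eta_{t,1}+\eta_{t,2},
\]
and both residuals have mean zero. The oracle maximizes $Q_m$ at each stage and so has zero losses. The expected regret against it over $T$ rounds is therefore
\begin{equation}\label{eq:regret}
R_T=\sum_{t=1}^T\E[\ell_{t,1}+\ell_{t,2}].
\end{equation}

\subsection{Assumptions}
We use the three assumptions of \citet{hk}. They take the residuals to be independent of the other variables, while we need only the conditional form below. All constants are positive.

\begin{assumption}[Linear $Q$-functions]\label{as:linear}
We have $Q_m(\mathbf h,a)=\bb_{a,m}^\intercal\bp_m(\mathbf h)$ for known maps $\bp_m$ into $\mathbb R^{d_m}$, where $\norm{\bp_m}\le x_{\max}$, $\norm{\bp_m}_\infty\le x_\infty$ and $\norm{\bb_{a,m}}\le b_{\max}$. The residual $\eta_{t,1}^{(a_1)}$ given $\bh_{t,1}$, and the residual $\eta_{t,2}^{(a_1,a_2)}$ given $\bh_{t,2}(a_1)$, have conditional moment generating functions at most $e^{\sigma^2s^2/2}$ for all $s\in\mathbb R$.
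\end{assumption}

Let $d=d_1\vee d_2$. Rounds are independent, and each pull below is a function of earlier rounds and the current history. Hence
\begin{equation}\label{eq:noise}
\E[e^{s\eta_{t,m}}\mid\cF_{t-1},\bh_{t,m}]\le e^{\sigma^2s^2/2},\qquad s\in\mathbb R.
\end{equation}

\begin{assumption}[Margin condition]\label{as:margin}
Let $g_m(\mathbf h)=\abs{Q_m(\mathbf h,1)-Q_m(\mathbf h,2)}$. For all $\kappa>0$ and $a_1\in[2]$,
\[
\pr\prns{0<g_1(\bh_{t,1})\le\kappa}\le\gamma_1\kappa^{\alpha_1},\qquad
\pr\prns{0<g_2(\bh_{t,2}(a_1))\le\kappa}\le\gamma_2\kappa^{\alpha_2}.
\]
We set $\alpha=\alpha_1\wedge\alpha_2$.
\end{assumption}

\begin{assumption}[Positive-definite designs]\label{as:design}
Let $U_{a,m}=\{\mathbf h:Q_m(\mathbf h,a)>Q_m(\mathbf h,3-a)+\Delta_m\}$ and
\begin{align*}
W_{t,a,1}&=\bp_1(\bh_{t,1})^{\otimes2}\,\ind\{\bh_{t,1}\in U_{a,1}\},\\
W_{t,a,2}&=\sum_{i\in[2]}\bp_2(\bh_{t,2}(i))^{\otimes2}\,\ind\{\bh_{t,1}\in U_{i,1},\ \bh_{t,2}(i)\in U_{a,2}\}.
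\end{align*}
Then $\lambda_{\min}(\E W_{t,a,m})\ge\phi_m$ for all $a$ and $m$.
\end{assumption}

The matrices $W_{t,a,m}$ do not depend on the learner and are i.i.d.\ in $t$. Their traces are at most $x_{\max}^2$, because $U_{1,1}$ and $U_{2,1}$ are disjoint.

\section{Algorithm}\label{sec:alg}

We restate \textsc{DTRBandit} in notation that covers both of its estimators.

\subsection{Forced-Pull Estimators and All-Samples Estimators}
For a finite set $\cS$ of rounds, write
\[
\bp_{j,a,m}=\bp_m(\bh_{j,m})\,\ind\{A_{j,m}=a\},\qquad
\Sigma_{a,m}(\cS)=\sum_{j\in\cS}\bp_{j,a,m}^{\otimes2}.
\]
Backward least squares on $\cS$ gives $Q^{\cS}_m(\mathbf h,a)=\bp_m(\mathbf h)^\intercal\bb^{\cS}_{a,m}$, where
\[
\bb^{\cS}_{a,2}=\Sigma_{a,2}(\cS)^{-1}\sum_{j\in\cS}\bp_{j,a,2}Y_j,\qquad
\bb^{\cS}_{a,1}=\Sigma_{a,1}(\cS)^{-1}\sum_{j\in\cS}\bp_{j,a,1}\max_{a'}Q^{\cS}_2(\bh_{j,2},a').
\]
Singular matrices here, and ties below, may be handled by any fixed rule.

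Fix a positive integer $q$. For $k\ge1$, \emph{block} $k$ consists of the $4q$ consecutive rounds that end at $2^{k+1}q$. \emph{Epoch} $k$ consists of the rounds strictly between blocks $k$ and $k+1$, so it has at most $2^{k+1}q$ rounds. Let $\cT_k$ be the union of the first $k$ blocks, so that $|\cT_k|=4qk$. At a round $t$ of epoch $k$, the forced-pull estimator is $Q^{\cT_k}$ and the all-samples estimator is $Q^{[t-1]}$.

\subsection{Running the Algorithm}
In each block, the pairs $(1,1),(1,2),(2,1),(2,2)$ are pulled $q$ times each, in that order. At stage $m$ of a round $t$ in epoch $k$, the algorithm checks whether
\[
\abs{Q^{\cT_k}_m(\bh_{t,m},1)-Q^{\cT_k}_m(\bh_{t,m},2)}>\Delta_m/2.
\]
If so, it pulls the maximizer of $Q_m^{\cT_k}(\bh_{t,m},\cdot)$. Otherwise it pulls a maximizer of $Q_m^{[t-1]}(\bh_{t,m},\cdot)$.

Suppose that $Q_m^{\cT_k}$ is uniformly within $\Delta_m/4$ of $Q_m$. It then estimates the difference between the arms to within $\Delta_m/2$. Consequently, at stage $m$ throughout epoch $k$:
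\begin{enumerate}
\item[(F1)] every decision made by the forced-pull estimator is optimal;
\item[(F2)] if $\bh_{t,m}\in U_{a,m}$, then $A_{t,m}=a$.
\end{enumerate}

\section{Theoretical Guarantees}\label{sec:theory}

As in \citet{hk}, let
\[
C_1=\frac{\phi_1^2}{128\,d\,x_\infty^2x_{\max}^2\sigma^2}\prns{1\wedge\frac{\phi_2^2}{16x_{\max}^4}},\qquad
C_2=\frac{\phi_2^2}{32\,d\,x_\infty^2x_{\max}^2\sigma^2},
\]
\[
f(r)=\begin{cases}2T^{(1-r)/2}/(1-r),&r<1,\\ \log T,&r=1,\\ 2/(r-1),&r>1.\end{cases}
\]
Note that $\int_1^Tu^{-(1+r)/2}\,du\le f(r)$.

\begin{theorem}\label{thm:main}
Suppose \cref{as:linear,as:margin,as:design} hold and
\begin{equation}\label{eq:q}
q\ \ge\ \tilde C\triangleq\max_{m\in[2]}\prns{\frac{8}{C_m\Delta_m^2}\vee\frac{4x_{\max}^2}{\phi_m}}.
\end{equation}
Then, for every $T\ge1$, \textsc{DTRBandit} satisfies
\begin{equation}\label{eq:main}
R_T\le4qb_{\max}x_{\max}(6\log T+320d)+10\sum_{m\in[2]}m\gamma_m\prns{\frac2{C_m}}^{\frac{1+\alpha_m}2}f(\alpha_m\wedge3).
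\end{equation}
\end{theorem}

Both parts of the original theorem follow by comparing constants. Following its convention, $O(\cdot)$ shows the explicit dependence on $d$ and $T$, with the other constants in the assumptions held fixed.

\begin{corollary}[Theorem 1 of Hu and Kallus, with its threshold corrected]\label{cor:hk}
Suppose \cref{as:linear,as:margin,as:design} hold.
\begin{enumerate}
\item[(a)] If $q\ge\tilde C$, then $R_T=O(q\log T+qd+d^{(1+\alpha)/2}f(\alpha))$. In particular, for $q=O(d\log d)$, which is the order of the original threshold,
\[
R_T=\begin{cases}
O\big(d^{\frac{\alpha+1}2}(\log d)^{\frac{\alpha+2}2}T^{\frac{1-\alpha}2}+d\log d\log T+(d\log d)^2\big),&\alpha<1,\\
O\big(d(\log d)^{\frac32}\log T+(d\log d)^2\big),&\alpha=1,\\
O\big(d\log d\log T+(d\log d)^2+d^{\frac{\alpha+1}2}(\log d)^{\frac{\alpha+2}2}\big),&\alpha>1.
\end{cases}
\]
\item[(b)] Let $M=\lfloor\sqrt{(\alpha+4)\log((\alpha+4)d)}\rfloor$ and
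\begin{align*}
\tilde C_1&=\frac{16(\log d+2)x_{\max}^2}{\phi_2}\prns{1\vee\frac{128\,d\,x_\infty^2\sigma^2}{\Delta_2^2\phi_2}},\\
\tilde C_2&=\frac{512(\log d+2)\,d\,x_{\max}^2x_\infty^2\sigma^2}{\Delta_1^2\phi_1^2}\prns{1\vee\frac{64x_{\max}^4}{\phi_2^2}}.
\end{align*}
If $q\ge\tilde C_1\vee\tilde C_2\vee(4x_{\max}^2/\phi_1)$, then
\begin{align}
R_T\le{}&8qb_{\max}x_{\max}(3\log T+128q)\notag\\
&+24b_{\max}x_{\max}\prns{49+16dx_{\max}^2/\phi_1+16dx_{\max}^2/\phi_2}\notag\\
&+2^{\alpha_1+2}\gamma_1C_1^{-\frac{\alpha_1+1}2}\prns{(M+2)^{\alpha_1+2}+2^{\alpha_1+6}}f(\alpha_1)\notag\\
&+2^{\alpha_2+3}\gamma_2C_2^{-\frac{\alpha_2+1}2}\prns{(M+2)^{\alpha_2+2}+2^{\alpha_2+4}}f(\alpha_2).\label{eq:hk}
\end{align}
If $\sigma\ge\Delta_1/128$, the condition $q\ge\tilde C_1\vee\tilde C_2$ alone suffices.
\end{enumerate}
\end{corollary}

Since $\tilde C=O(d)$, the choice $q=\lceil\tilde C\rceil$ removes every factor of $\log d$. For example, it gives $R_T=O(d\log T+d^2)$ when $\alpha=1$.

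\citet{hk} assert \eqref{eq:hk} for all $q\ge\tilde C_1\vee\tilde C_2$. In the proof of their Proposition~3, however, the probability of an ill-conditioned first-stage forced design is introduced and then left out of the final bound. When the noise is small, their threshold does not control this probability, and no other argument can fill the gap.

\begin{proposition}\label{prop:counter}
There are an instance satisfying \cref{as:linear,as:margin,as:design}, an integer $q\ge\tilde C_1\vee\tilde C_2$, and a horizon $T$ for which \eqref{eq:hk} fails.
\end{proposition}

\section{Conclusions and Future Directions}\label{sec:conclusion}
The regret bound for \textsc{DTRBandit} follows from one error bound for backward least squares on a deterministic set of rounds, one exponential moment, and the matrix Chernoff inequality. We have not optimized the numerical constants. We have also not treated the extensions to delayed feedback and to everywhere-suboptimal arms that \citet{hk} sketch. With delays, the set of observed rounds is random, and it would be useful to know whether an equally short argument applies.

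\newpage
\appendix
\begin{center}\LARGE\bf Appendices\end{center}

\section{Regret Upper Bound Analysis}\label{app:main}

We assume the hypotheses of \cref{thm:main} throughout this section. We quote one result, the matrix Chernoff inequality \citep[Theorem~5.1.1]{tropp}. Let $B$ be a finite sum of independent positive semidefinite matrices of dimension at most $d$, each of norm at most $L$. If $\lambda_{\min}(\E B)\ge\mu>0$, then
\begin{equation}\label{eq:chernoff}
\pr\prns{\lambda_{\min}(B)\le\mu/2}\le d\,e^{-\mu/(8L)}.
\end{equation}

\subsection{One Error Bound for All Estimators}
For a nonempty, finite, deterministic set $\cS$ of rounds, define
\[
\bn_{a,m}(\cS)=\sum_{j\in\cS}\bp_{j,a,m}\eta_{j,m},\qquad
Z(\cS)=\max_{a,m}\frac{\norm{\bn_{a,m}(\cS)}}{\sqrt d\,x_\infty\sigma|\cS|}.
\]
Let $\cM(\cS)$ be the event that $\lambda_{\min}(\Sigma_{a,m}(\cS))\ge\phi_m|\cS|/4$ for all $a$ and $m$.

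\begin{proposition}\label{prop:error}
We have $\E e^{|\cS|Z(\cS)^2/4}\le6$. On $\cM(\cS)$, for both stages $m$,
\[
\varepsilon_m\triangleq\sup_{\mathbf h,a}\abs{Q_m^{\cS}(\mathbf h,a)-Q_m(\mathbf h,a)}\le\frac{Z(\cS)}{\sqrt{2C_m}}.
\]
\end{proposition}

\begin{proof}
Fix $a,m$ and let $\xi_1,\dots,\xi_d$ be the coordinates of $\bn_{a,m}(\cS)/(x_\infty\sigma\sqrt{|\cS|})$, padded with zeros if $d_m<d$. The vector $\bp_{j,a,m}$ is determined by $\cF_{j-1}$ and $\bh_{j,m}$, so successive conditioning with \eqref{eq:noise} gives $\E e^{s\xi_i}\le e^{s^2/2}$. For an independent standard normal $G$,
\[
\E e^{\xi_i^2/4}=\E e^{G\xi_i/\sqrt2}\le\E e^{G^2/4}=\sqrt2.
\]
By convexity, $\E\exp(\frac1d\sum_i\xi_i^2/4)\le\sqrt2$. Summing over the four pairs $(a,m)$ proves the first claim, since $4\sqrt2<6$.

On $\cM(\cS)$, the least-squares formulas give
\[
\bb^{\cS}_{a,m}-\bb_{a,m}=\Sigma_{a,m}(\cS)^{-1}\Big(\bn_{a,m}(\cS)+\sum_{j\in\cS}\bp_{j,a,m}\delta_{j,m}\Big),
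\]
where $\delta_{j,2}=0$, and $\delta_{j,1}=\max_{a'}Q_2^{\cS}(\bh_{j,2},a')-V_2(\bh_{j,2})$ satisfies $|\delta_{j,1}|\le\varepsilon_2$. With $v=\sqrt d\,x_\infty x_{\max}\sigma Z(\cS)$, it follows that
\[
\varepsilon_2\le\frac{4v}{\phi_2}=\frac{Z(\cS)}{\sqrt{2C_2}},\qquad
\varepsilon_1\le\frac{4(v+x_{\max}^2\varepsilon_2)}{\phi_1}\le\frac{8v}{\phi_1}\prns{1\vee\frac{4x_{\max}^2}{\phi_2}}=\frac{Z(\cS)}{\sqrt{2C_1}}.\qedhere
\]
\end{proof}

\subsection{Probability of the Good Event}
Define $\cG(\cS)=\cM(\cS)\cap\{Z(\cS)^2\le1/q\}$. On this event, \cref{prop:error} and \eqref{eq:q} give $\varepsilon_m\le(2C_mq)^{-1/2}\le\Delta_m/4$. Hence, on $\cG(\cT_k)$, facts (F1) and (F2) hold at both stages throughout epoch $k$.

\begin{proposition}\label{prop:good}
For $t$ in epoch $k\ge4$, the event $\cE_t=\cG(\cT_k)\cap\cG([t-1])$ fails with probability at most $122\,d\,e^{-k}$.
\end{proposition}

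\begin{proof}
Suppose that, on some event $\cE$, we have $\Sigma_{a,m}(\cS)\succeq B_{a,m}$ for all $a,m$. Here each $B_{a,m}$ is a sum as in \eqref{eq:chernoff}, with $L=x_{\max}^2$ and $\mu=\phi_m|\cS|/2$. Then \eqref{eq:chernoff}, Markov's inequality with \cref{prop:error}, and \eqref{eq:q} give
\begin{equation}\label{eq:fail}
\pr\prns{\cE\setminus\cG(\cS)}\le\sum_{a,m}d\,e^{-\phi_m|\cS|/(16x_{\max}^2)}+6e^{-|\cS|/(4q)}\le10\,d\,e^{-|\cS|/(4q)}.
\end{equation}
This is a union bound, so $\cE$ may depend on the $B_{a,m}$ in any way. We apply it twice.

\emph{Forced rounds.} Take $\cS=\cT_l$. Each pair of arms is pulled at $ql$ fixed times, so $B_{a,m}=\Sigma_{a,m}(\cT_l)$ is itself a sum of independent matrices, with
\[
\E B_{a,1}=2ql\,\E\bp_1(\bh_{t,1})^{\otimes2},\qquad
\E B_{a,2}=ql\sum_{i\in[2]}\E\bp_2(\bh_{t,2}(i))^{\otimes2}.
\]
Since $U_{1,m}$ and $U_{2,m}$ are disjoint, $\E B_{a,m}\succeq ql\,\E[W_{t,1,m}+W_{t,2,m}]$. The least eigenvalue of this matrix is at least $2ql\phi_m=\phi_m|\cT_l|/2$. Thus \eqref{eq:fail}, with $\cE$ the whole space, shows that $\cG(\cT_l)$ fails with probability at most $10de^{-l}$.

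\emph{All rounds.} Take $\cS=[n]$ with $n=t-1\ge2^{k+1}q\ge32q$, and take $\cE=\bigcap_{l=k-2}^k\cG(\cT_l)$. Let $J$ be the deterministic set of rounds in $[n]$ that belong to epochs $k-2$, $k-1$ or $k$. It omits the first $2^{k-1}q$ rounds and two blocks, so
\[
|J|=n-2^{k-1}q-8q\ge n/2.
\]
On $\cE$, apply (F2) to a round $j\in J$. If $\bh_{j,1}\in U_{i,1}$, then $A_{j,1}=i$. If also $\bh_{j,2}(i)\in U_{a,2}$, then $A_{j,2}=a$. Therefore, on $\cE$,
\[
\Sigma_{a,m}([n])\succeq B_{a,m}\triangleq\sum_{j\in J}W_{j,a,m},
\]
and $\lambda_{\min}(\E B_{a,m})\ge\phi_mn/2$ by \cref{as:design}. As $n\ge4qk$, \eqref{eq:fail} gives $\pr(\cE\setminus\cG([n]))\le10de^{-k}$.

Adding the four failure probabilities gives $10d(e^2+e+2)e^{-k}\le122de^{-k}$.
\end{proof}

\subsection{Regret Upper Bound}

\begin{proof}[Proof of \cref{thm:main}]
We split the sum \eqref{eq:regret} in two.

\medskip\noindent\textbf{Step I. Early, forced and bad rounds.}
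Each round has $\ell_{t,1}+\ell_{t,2}\le4b_{\max}x_{\max}$. We charge this amount to the first $32q$ rounds, to the later blocks, and to each remaining round $t$ at which $\cE_t$ fails. Block $k\ge5$ starts after round $2^k$, so the later blocks contribute at most $4q\log_2T\le6q\log T$ rounds. By \cref{prop:good}, the expected number of charged rounds is at most
\[
32q+6q\log T+122\,dq\sum_{k\ge4}2^{k+1}e^{-k}\le q(6\log T+320d),
\]
since the series is less than $9/4$. This gives the first term of \eqref{eq:main}.

\medskip\noindent\textbf{Step II. Good rounds.}
Let $t$ lie in epoch $k\ge4$, and put
\[
n=t-1,\qquad Z=Z([n]),\qquad \kappa=\sqrt{2/C_m}\,(Z\wedge1).
\]
On $\cE_t$, fact (F1) shows that only the all-samples estimator can choose the wrong arm. On the same event $Z\le1$, so by \cref{prop:error} this estimator has error at most $\kappa/2$. Hence
\[
\ell_{t,m}\ind\{\cE_t\}\le\kappa\,\ind\{0<g_m(\bh_{t,m})\le\kappa\}.
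\]
The radius $\kappa$ is $\cF_{t-1}$-measurable, and so it is independent of the potential histories of round $t$. Condition on $\cF_{t-1}$ and apply \cref{as:margin}, with a union bound over the two values of $A_{t,1}$ if $m=2$. This gives
\begin{equation}\label{eq:step}
\E[\ell_{t,m}\ind\{\cE_t\}]\le m\gamma_m\E\kappa^{1+\alpha_m}\le m\gamma_m(2/C_m)^{\frac{1+\alpha_m}2}\,\E Z^{1+r},\qquad r=\alpha_m\wedge3.
\end{equation}
Since $y^2\le e^y$ for $y\ge0$, \cref{prop:error} gives $\E Z^4\le96/n^2$. By Jensen's inequality, $\E Z^{1+r}\le(10/n)^{(1+r)/2}$. Finally,
\[
\sum_{32q\le n<T}(10/n)^{\frac{1+r}2}\le\int_{10}^{10T}(10/u)^{\frac{1+r}2}\,du\le10f(r).
\]
Summing \eqref{eq:step} over $t$ and $m$ gives the second term of \eqref{eq:main}.
\end{proof}

\section{Omitted Proofs}\label{app:rest}

\subsection{Comparison with the Original Statement}

\begin{proof}[Proof of \cref{cor:hk}]
(a) \Cref{as:margin} remains true when $(\alpha_m,\gamma_m)$ is replaced by $(\alpha,\gamma_m\vee1)$, as one sees by treating $\kappa\le1$ and $\kappa>1$ separately. Apply \cref{thm:main} with these values, and use $1/C_m=O(d)$.

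(b) From the definitions,
\[
\tilde C_1=(\log d+2)\prns{\frac{64}{C_2\Delta_2^2}\vee\frac{16x_{\max}^2}{\phi_2}},\qquad
\tilde C_2\ge\frac{4(\log d+2)}{C_1\Delta_1^2},
\]
so \eqref{eq:q} holds. Taking traces in \cref{as:design} gives $d_m\phi_m\le x_{\max}^2$, and hence $q\ge4d$. The first term of \eqref{eq:main} is therefore at most the first term of \eqref{eq:hk}. Next, $f(\alpha_m\wedge3)\le2^{\alpha_m}f(\alpha_m)$, so
\[
10m\,2^{(1+\alpha_m)/2}f(\alpha_m\wedge3)\le m\,2^{2\alpha_m+6}f(\alpha_m).
\]
The sum in \eqref{eq:main} is thus at most the last two terms of \eqref{eq:hk}, even with the powers of $M+2$ deleted.

For the final assertion, $\phi_1\le dx_\infty^2$ and $\phi_2\le x_{\max}^2$ give $\tilde C_2\ge2^{16}(\sigma/\Delta_1)^2x_{\max}^2/\phi_1$. This is at least $4x_{\max}^2/\phi_1$ when $\sigma\ge\Delta_1/128$.
\end{proof}

\subsection{Necessity of the Correction}

The example has an irrelevant first-stage feature that is usually tiny and occasionally of order one. If the forced rounds see only its tiny values, the forced-pull estimator gives it a huge coefficient and then makes confident errors.

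\begin{proof}[Proof of \cref{prop:counter}]
Let $p,\epsilon\in(0,1)$ and $c_a=3-2a$. In each round, draw the following independently: $s$ uniform on $\{\pm1,\pm2\}$, $u$ uniform on $\{\pm1\}$, $\zeta$ uniform on $[-1,1]$, $\eta^{(1)}$ and $\eta^{(2)}$ uniform on $[-p,p]$, and a label that calls the round \emph{rare} with probability $p$. Let $z=\zeta$ in rare rounds and $z=\epsilon\zeta$ otherwise. Set
\begin{gather*}
\bp_1=\bx_1=(s,z),\qquad \bp_2=\bx_2(a_1)=(c_{a_1}s-1+\eta^{(a_1)},\,u),\\
Y(a_1,a_2)=c_{a_1}s-1+\eta^{(a_1)}+c_{a_2}u.
\end{gather*}
Then $\bb_{a,2}=(1,c_a)$ and $\bb_{a,1}=(c_a,0)$. The first-stage residuals are $\eta^{(a_1)}$, and the second-stage residuals vanish. Both gaps $g_m$ are at least $2$. With $\Delta_1=\Delta_2=1$,
\[
\E W_{t,a,1}\succeq\frac12\begin{pmatrix}5/2&0\\0&p/3\end{pmatrix},\qquad
\E W_{t,a,2}\succeq\frac12\begin{pmatrix}1/2&c_a/2\\c_a/2&1\end{pmatrix}.
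\]
So, for every $\epsilon$, the assumptions hold with
\begin{gather*}
d=b_{\max}=2,\qquad x_{\max}=x_\infty=5,\qquad \alpha_m=\gamma_m=1,\\
\sigma=p,\qquad\phi_1=p/6,\qquad\phi_2=1/12.
\end{gather*}
Because $\sigma/\phi_1=6$, the threshold $\tilde C_1\vee\tilde C_2$ is bounded over $p\in(0,1)$. Fix an integer $q$ above this bound, and then set $p=1/(24q)$. The right side of \eqref{eq:hk} is now $O(\log T)$ and does not depend on $\epsilon$.

Let $t$ lie in epoch $k$. Since $|\cT_k|\le6q\log t$, the event that $t$ is rare and no round of $\cT_k$ is rare has probability
\[
p(1-p)^{|\cT_k|}\ge p\,e^{-12pq\log t}=p\,t^{-1/2}.
\]
All forced design matrices are almost surely invertible. The second-stage fit is thus exact, and the first-stage responses for arm $a$ are $c_as_j+\eta_j^{(a)}$. Regress these on $(s_j,\zeta_j)$ over the rounds of $\cT_k$ with first arm $a$, and let $(D_1,D_2)$ be the coefficient vector for arm $1$ minus that for arm $2$. This vector depends neither on $\epsilon$ nor on the labels. Moreover, $D_2\ne0$ almost surely, since given the regressors it is a nonzero linear form in the continuous residuals. On the event above,
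\[
Q_1^{\cT_k}(\bh_{t,1},1)-Q_1^{\cT_k}(\bh_{t,1},2)=D_1s_t+D_2\zeta_t/\epsilon.
\]
Almost surely on this event, for all small enough $\epsilon$, the algorithm therefore chooses $A_{t,1}$ by the sign of $D_2\zeta_t$. The optimal arm is given by the sign of $s_t$, which is independent and symmetric. The choice is thus wrong with conditional probability $1/2$, at a loss of at least $2$. By Fatou's lemma and \eqref{eq:regret},
\[
\liminf_{\epsilon\downarrow0}R_T\ge p\,T^{-1/2}\,(T-32q-6q\log T).
\]
Taking $T$ large and then $\epsilon$ small contradicts \eqref{eq:hk}.
\end{proof}

\end{document}
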